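# A Short Proof of Asymptotic Normality for Link-Specific Weighting in High-Dimensional Binary Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives a short, self-contained proof of the main theorem of Cai, Guo, and Ma (2023), the asymptotic normality of their bias-corrected Lasso estimator in high-dimensional binary generalized linear models. The initial estimator is analyzed by bounding the curvature of the loss below by an absolute value instead of a square. Its $\ell_1$ and $\ell_2$ rates then follow from one inequality, with no cone, localization, or peeling argument. The bias correction is analyzed with Taylor's formula and the Cauchy–Schwarz inequality. The proof covers the full range of links, designs, and sparsity levels of the original theorem, and it removes a factor $\sqrt{\log n}$ from the remainder. A separate short proof of the matching lower bound shows that the resulting confidence intervals have rate-optimal length.

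**KEYWORDS:** Bias correction; Confidence interval; Lasso; Link functions; Log-concavity; Optimality

## 1. Introduction

Bias correction is a standard route to confidence intervals (CIs) when a regression has more covariates than observations. For binary outcomes its justification is harder than in the linear model, because the curvature of the likelihood and the variance of an outcome can both be arbitrarily small. Cai, Guo, and Ma (2023), henceforth CGM, introduced the link-specific weighting (LSW) estimator and proved that it is asymptotically normal without bounded case probabilities or a sparse inverse Hessian. We show that this result has an elementary proof.

### 1.1. Problem Formulation

The data are $2n$ independent copies $(X_i,y_i)$ of a pair $(X,y)\in\mathbb R^p\times\{0,1\}$ with

$$P(y=1\mid X)=f(X^\top\beta). \tag{1}$$

The link $f:\mathbb R\to(0,1)$ is known, $\beta$ has at most $k$ nonzero entries, and the law of $X$ is unknown. The leading examples are the logistic and probit links. The target is one coordinate $\beta_j$.

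Theorem 1 of CGM has two assertions.

1. If $k\ll n/(\log n\log p)$, the error of the LSW estimator is the sum of a conditionally asymptotically normal term and a remainder. The remainder is $O(k\log p\sqrt{\log n}/n)$ with probability at least $1-p^{-c}-n^{-c}$.
2. If $k\ll\sqrt n/(\log p\sqrt{\log n})$, the standardized error is asymptotically standard normal.

We prove both, including the rates of the initial Lasso estimator on which they depend.

### 1.2. Main Results and Contributions

The simplification comes from two observations.

The first concerns the Lasso. Its usual analysis bounds the empirical curvature below by a quadratic. Such a bound holds only in restricted directions and near the truth, so one must both prove it there and show that the estimator lies there. We use instead the inequality

$$|d|\min(|d|,1)\ge r|d|-r^2,\qquad d\in\mathbb R,\quad 0<r\le 1,$$

at one deterministic level $r\asymp\sqrt{k\log p/n}$. What remains is an average of absolute values of linear forms. This average is homogeneous, so a bound on the unit $\ell_1$ ball holds on all of $\mathbb R^p$, and that bound takes a few lines to prove. Substituting it into the optimality condition gives both Lasso rates at once.

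The second concerns the bias correction. The conditions of CGM imply that $|f''|$ is at most a constant times the Bernoulli standard deviation at any nearby point. The Taylor remainder is therefore controlled by the variance that the LSW program already minimizes. This gives the sharper remainder $O(k\log p/n)$, and hence normality whenever $k\ll\sqrt n/\log p$.

Beyond basic facts about sub-Gaussian variables, the only results quoted are the scalar Bernstein and Berry–Esseen inequalities. We use no lemma of CGM, no restricted eigenvalue theorem, and no concentration inequality for suprema.

### 1.3. Related Work

Debiasing goes back to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). The estimator, the sample splitting, and the error decomposition used here are those of CGM. Our feasibility argument and variance lower bound follow Javanmard and Montanari (2014). Related results for binary outcomes include Guo et al. (2020) and Kong (2025), whose sparsity conditions also carry extra logarithmic factors; see Cai, Guo, and Xia (2023) for a survey.

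For the Lasso with a nonquadratic loss, Negahban et al. (2012) developed the restricted strong convexity framework, and Bellec and Kuchibhotla (2019) gave a self-contained treatment of the logistic case along those lines. For Lipschitz losses, van de Geer (2008) and Chinot, Lecué, and Lerasle (2019) avoided peeling by using convexity to reduce to a local empirical process. The probit loss is not Lipschitz. CGM describe their own Lasso analysis as resting on convex analysis and empirical process theory. Our comparison with their proof relies on the account in their main text, not on their supplement.

Several of our ingredients are known. Huang and Zhang (2012) worked with differences of gradients. Replacing a square by a better behaved minorant is the idea of the small-ball method (Mendelson 2015; Tropp 2015). Lemma 3 is an instance of symmetrization and contraction (Ledoux and Talagrand 1991), which we prove directly. Our contribution is to combine these through a fixed-level minorant that makes localization unnecessary, and to sharpen the remainder bound. The prior in our lower bound is adapted from Cai and Guo (2017).

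### 1.4. Organization and Notation

Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs appear in the Supplementary Materials that follow Section 4.

We take $p\ge2$ and $k\ge1$. The $j$th coordinate vector is $e_j$, the standard normal density and distribution function are $\phi$ and $\Phi$, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. For $m=1,2$, let $\|Y\|_{\psi_m}=\inf\{t>0:\mathbb E e^{|Y/t|^m}\le2\}$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on $f$ and the fixed constants in the assumptions and tuning parameters. We write $a_n\lesssim b_n$ for $a_n\le Cb_n$, $a_n\asymp b_n$ if this holds in both directions, and $a_n\ll b_n$ for $a_n/b_n\to0$. Four functions are attached to the link:

$$\rho=-\log f,\qquad \sigma=\sqrt{f(1-f)},\qquad w=f'/\sigma^2,\qquad g=wf'=w^2\sigma^2 .$$

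## 2. The Link-Specific Weighting Method

Let $\mathcal D_1$ consist of the first $n$ observations and $\mathcal D_2$ of the last $n$. Put $s_i=2y_i-1$. For a link with $f(-t)=1-f(t)$, the Lasso estimator based on $\mathcal D_2$ is

$$\hat\beta\in\arg\min_b\{\ell(b)+\lambda\|b\|_1\},\qquad \ell(b)=\frac1n\sum_{i=n+1}^{2n}\rho(s_iX_i^\top b). \tag{2}$$

Write $\eta_i=X_i^\top\beta$, $\hat\eta_i=X_i^\top\hat\beta$, and $\hat H=n^{-1}\sum_{i=1}^n g(\hat\eta_i)X_iX_i^\top$. The projection direction is

$$\hat u\in\arg\min_u\Big\{u^\top\hat Hu:\ \|\hat Hu-e_j\|_\infty\le\lambda_n,\ \max_{i\le n}|X_i^\top u|\le\tau_n\Big\}, \tag{3}$$

with $\hat u=0$ if the program is infeasible. Any measurable choice of minimizers is allowed. As in CGM,

$$\lambda=C_0\sqrt{\log p/n},\qquad \lambda_n=C_1\sqrt{\log p/n},\qquad \tau_n=C_2\sqrt{\log n},$$

and the constants $C_0,C_1,C_2$ are taken sufficiently large.

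With $q_i=w(\hat\eta_i)X_i^\top\hat u$, the LSW estimator is

$$\tilde\beta_j=\hat\beta_j+\frac1n\sum_{i=1}^nq_i\{y_i-f(\hat\eta_i)\}. \tag{4}$$

Its asymptotic variance and the estimate of that variance are

$$v_j=\frac1n\sum_{i=1}^nq_i^2\sigma^2(\eta_i),\qquad \hat v_j=\frac1n\sum_{i=1}^nq_i^2\sigma^2(\hat\eta_i)=\hat u^\top\hat H\hat u. \tag{5}$$

These are the quantities in Equations (13)–(15) of CGM.

## 3. Theoretical Properties

### 3.1. Asymptotic Normality

We use the following conditions, where $K$ is a constant.

**(F1).** The link $f$ is twice differentiable, nondecreasing, and concave on $[0,\infty)$, and $f(t)+f(-t)=1$.

**(F2).** $w(t)\le K(1+|t|)$ for all $t$.

**(F3).** $\inf_{|t|\le T}\rho''(t)>0$ for every $T>0$.

**(D).** $\|X^\top v\|_{\psi_2}\le K\|v\|_2$ for all $v\in\mathbb R^p$.

With $\Sigma=\mathbb EXX^\top$ and constants $R>0$ and $M>1$, the parameter space is

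$$\Theta(k)=\{(\beta,\Sigma):\|\beta\|_0\le k,\ \|\beta\|_2\le R,\ M^{-1}I\preceq\Sigma\preceq MI\}.$$

These conditions follow from conditions (L1)–(L4) and (A) of CGM.

- Condition (F1) is part of (L1), and (D) follows from the sub-Gaussian condition (A). We do not require $X$ to be centered, so an intercept is allowed.
- Condition (L2) includes $f'(t)\le Ct\{1-f(t)\}$. We need this only for $t\ge1$. Since $f\ge1/2$ there and $w$ is even and continuous, (F2) follows.
- Condition (L4) writes the Hessian of the loss as $n^{-1}\sum_i h(\beta;y_i,X_i)X_iX_i^\top$ with $h>0$. It bounds the change in $\log h$ from $\beta$ to $\beta+b$ by $C(|X_i^\top\beta|^2+|X_i^\top b|^2+|X_i^\top b|)$. For a single observation $(x,1)$ with $x\ne0$, necessarily $h=\rho''(x^\top\beta)$. Taking $x^\top\beta=0$ and $x^\top b=t$ gives $\rho''(t)\ge\rho''(0)e^{-C(t^2+|t|)}$ with $\rho''(0)>0$, which is (F3).

Condition (L3) and the rest of (L2) are not needed.

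Let $\mathcal F$ be the sigma-field generated by $\mathcal D_2$ and $X_1,\dots,X_n$, and set $\epsilon_i=y_i-f(\eta_i)$.

**Theorem 1.** *Suppose that (F1)–(F3) and (D) hold, $(\beta,\Sigma)\in\Theta(k)$, and $k\ll n/(\log n\log p)$. For any $j$, write*

$$\tilde\beta_j-\beta_j=A_n+B_n,\qquad A_n=\frac1n\sum_{i=1}^nq_i\epsilon_i .$$

*For all large $n$ there is an event $\mathcal E\in\mathcal F$, of probability at least $1-p^{-1}-n^{-1/2}$, on which*

$$c\le v_j,\hat v_j\le C,\qquad |v_j^{1/2}-\hat v_j^{1/2}|\le C\sqrt{\frac{k\log p\log n}{n}}, \tag{6}$$

$$|B_n|\le C\,\frac{k\log p}{n}, \tag{7}$$

$$\sup_x\Big|P\big(\sqrt nA_n/v_j^{1/2}\le x\mid\mathcal F\big)-\Phi(x)\Big|\le C\,\frac{\log n}{\sqrt n}. \tag{8}$$

*If moreover $k\ll\sqrt n/\log p$, then $\sqrt n(\tilde\beta_j-\beta_j)/v_j^{1/2}\to_dN(0,1)$ as $n,p\to\infty$. The same holds with $\hat v_j$ in place of $v_j$. All statements are uniform over $\Theta(k)$ and $j$.*

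Theorem 1 contains Theorem 1 of CGM, for the same estimator. The next lemma supplies the facts about the link that the bias-correction step needs.

**Lemma 1.** *Under (F1)–(F3), the function $g$ is positive, continuous, and bounded. There is $d_0>0$ such that, whenever $|t-z|\le d_0$,*

$$|f''(t)|\le C\sigma(z),\qquad w(z)|\sigma'(t)|\le C .$$

The other input is the accuracy of the initial estimator.

**Theorem 2.** *Suppose that (F1)–(F3) and (D) hold, $(\beta,\Sigma)\in\Theta(k)$, and $k\ll n/\log p$. For all large $n$, with probability at least $1-2p^{-3}$,*

$$\sqrt k\,\|\hat\beta-\beta\|_2+\|\hat\beta-\beta\|_1\le Ck\sqrt{\log p/n}. \tag{9}$$

Its proof uses two lower bounds on first absolute moments, one for the population and one for the sample.

**Lemma 2.** *Suppose that (D) holds and $\Sigma\succeq M^{-1}I$. Let $a$ be a measurable function with a positive infimum on every bounded interval. There is $\kappa>0$, depending only on $a,K,M,R$, such that*

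$$\mathbb E\{a(X^\top b)|X^\top v|\}\ge\kappa\|v\|_2\qquad\text{for all } v\in\mathbb R^p \text{ and } \|b\|_2\le R+1 .$$

**Lemma 3.** *Let $U,U_1,\dots,U_n$ be iid vectors in $\mathbb R^p$ whose coordinates have $\psi_2$ norm at most $K$. There is $C$, depending only on $K$, such that with probability at least $1-p^{-3}$,*

$$\frac1n\sum_{i=1}^n|U_i^\top v|\ge\mathbb E|U^\top v|-C\sqrt{\log p/n}\,\|v\|_1\qquad\text{for all } v\in\mathbb R^p .$$

### 3.2. Optimal Expected Lengths

This subsection is not needed for Theorem 1. It shows that the remainder bound (7) leads to intervals of optimal length.

**Corollary 1.** *Under the assumptions of the first part of Theorem 1, for $0<\alpha<1$ and a large constant $C_3$, the interval*

$$\tilde\beta_j\pm\Big\{z_{\alpha/2}\sqrt{\min(\hat v_j,C_3)/n}+C_3\,k\log p/n\Big\}$$

*covers $\beta_j$ with probability at least $1-\alpha-o(1)$ as $n,p\to\infty$, uniformly over $\Theta(k)$.*

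The following lower bound is due to CGM (Theorems 4 and 5). They bound a nonlinear Gaussian correlation by a Wiener–Itô chaos expansion. We replace that step by conditioning on a common Gaussian summand.

**Theorem 3.** *Suppose that (F1) holds, $X\sim N(0,\Sigma)$, $0<\alpha<1/2$, and $2\le k\lesssim\min(p^\nu,n/\log p)$ for some $\nu<1/2$. For large $n$ and $p$, every CI for $\beta_j$ with coverage at least $1-\alpha$ over $\Theta(k)$ has expected length at least $c(n^{-1/2}+k\log p/n)$ at $(\beta,\Sigma)=(0,I)$.*

Now apply Corollary 1 at level $\alpha/2$. Wherever the assumptions of both results hold, the minimax expected length is of exact order

$$\frac1{\sqrt n}+\frac{k\log p}{n}.$$

This closes the $\sqrt{\log n}$ gap in Equation (25) of CGM on that range.

## 4. Discussion

Convexity of the loss is used twice. It extends local curvature to a global linear minorant, and it forces $|f''|\le g$. It is already required by the positivity of $h$ in (L4). The proof of Lemma 1 shows that convexity entails exponentially decaying tails. The Student $t$ links, although listed among the examples of CGM, therefore do not satisfy (L4), and they lie outside the hypotheses of both their Theorem 1 and ours.

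Sample splitting lets us treat $\hat\beta$ as a fixed vector in the correction step. Our argument does not address the estimator computed without splitting.

## Supplementary Materials

We use the following standard facts. A bound on the $\psi_2$ norm bounds every fixed moment, and for a centered variable it gives $\mathbb Ee^{tY}\le e^{Ct^2}$ for all $t$. Also $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$.

*Bernstein's inequality* (Vershynin 2018, Section 2.8). The average of $n$ iid variables with bounded $\psi_1$ norm deviates from its mean by more than $t$ with probability at most $2e^{-cn\min(t^2,t)}$. Hence, by a union bound, if $V_i\in\mathbb R^p$ are iid with coordinates of bounded $\psi_1$ norm and $\log p\le n$, then

$$P\Big(\Big\|\frac1n\sum_iV_i-\mathbb EV_1\Big\|_\infty>C\sqrt{\log p/n}\Big)\le p^{-3}. \tag{10}$$

*The Berry–Esseen inequality* (Feller 1971, Section XVI.5). For independent centered $Y_i$ with $s^2=\sum_i\mathbb EY_i^2>0$,

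$$\sup_x\Big|P\Big(\sum_iY_i\le sx\Big)-\Phi(x)\Big|\le Cs^{-3}\sum_i\mathbb E|Y_i|^3. \tag{11}$$

Throughout, $\delta=\hat\beta-\beta$.

### S1. Proofs of the Main Theorems

#### S1.1. Proof of Theorem 1

*The event.* Condition on a value of $\mathcal D_2$ for which (9) holds. Then $\hat\beta$ is fixed, and $\|\hat\beta\|_2\le R+1$ for large $n$. Let $H=\mathbb E(\hat H\mid\mathcal D_2)$. Jensen's inequality and Lemma 2 with $a=\sqrt g$ give $H\succeq\kappa^2I$. Thus $u_0=H^{-1}e_j$ satisfies $\|u_0\|_2\le C$.

Since $g$ is bounded, (10) applies to $V_i=g(\hat\eta_i)(X_i^\top u_0)X_i$, whose mean is $e_j$. So $\|\hat Hu_0-e_j\|_\infty\le\lambda_n$ except with probability $p^{-3}$. Except with probability $C/n$, the four fixed vectors $v\in\{e_j,u_0,\hat\beta,\delta\}$ also satisfy

$$\max_{i\le n}|X_i^\top v|\le K\sqrt{2\log n}\,\|v\|_2,\qquad \frac1n\sum_{i=1}^n(X_i^\top v)^4\le C\|v\|_2^4, \tag{12}$$

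by a union bound and Chebyshev's inequality, respectively. Let $\mathcal E$ be the event that (9) and all these bounds hold. Its complement has probability at most $3p^{-3}+C/n\le p^{-1}+n^{-1/2}$.

We now work on $\mathcal E$. Put $d_i=X_i^\top\delta=\hat\eta_i-\eta_i$. By (9) and (12),

$$\max_{i\le n}|d_i|\lesssim\sqrt{k\log p\log n/n}\to0 .$$

Hence Lemma 1 applies with $z=\hat\eta_i$ and any $t$ between $\eta_i$ and $\hat\eta_i$.

*The variance.* The vector $u_0$ is feasible in (3). The minimum is attained, because the program depends on $u$ only through $(X_i^\top u)_{i\le n}$, which ranges over a compact set. By (12) and the boundedness of $g$, we have $\hat v_j\le u_0^\top\hat Hu_0\le C$ and $\hat H_{jj}\le C$. The first constraint in (3) and the Cauchy–Schwarz inequality give

$$1-\lambda_n\le e_j^\top\hat H\hat u\le(\hat H_{jj}\hat v_j)^{1/2},$$

so $\hat v_j\ge c$. By the mean value theorem, Lemma 1, and the second constraint, $|q_i|\,|\sigma(\eta_i)-\sigma(\hat\eta_i)|\le C\tau_n|d_i|$. The triangle inequality in $\mathbb R^n$ then yields

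$$|v_j^{1/2}-\hat v_j^{1/2}|\le C\tau_n\Big(\frac1n\sum_{i=1}^nd_i^2\Big)^{1/2}\le C\tau_n\|\delta\|_2\lesssim\sqrt{k\log p\log n/n}.$$

The right side tends to zero, which proves (6).

*The remainder.* By Taylor's formula, for some $t_i$ between $\eta_i$ and $\hat\eta_i$,

$$y_i-f(\hat\eta_i)=\epsilon_i-f'(\hat\eta_i)d_i+\tfrac12f''(t_i)d_i^2 .$$

Substituting into (4) gives

$$B_n=(e_j-\hat H\hat u)^\top\delta+\frac1{2n}\sum_{i=1}^nq_if''(t_i)d_i^2 .$$

Lemma 1 gives $|f''(t_i)|\le C\sigma(\hat\eta_i)$. By the Cauchy–Schwarz inequality, (5), (12), and (9),

$$|B_n|\le\lambda_n\|\delta\|_1+C\hat v_j^{1/2}\Big(\frac1n\sum_{i=1}^nd_i^4\Big)^{1/2}\le\lambda_n\|\delta\|_1+C\|\delta\|_2^2\lesssim\frac{k\log p}{n}.$$

This is (7).

*The normal limit.* Given $\mathcal F$, the $q_i$ are fixed. The errors $\epsilon_1,\dots,\epsilon_n$ are independent and centered, with variances $\sigma^2(\eta_i)$ and $|\epsilon_i|\le1$. Therefore

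$$\sum_{i=1}^n\mathbb E(|q_i\epsilon_i|^3\mid\mathcal F)\le nv_j\max_{i\le n}|q_i| .$$

By (F2) and (12), $\max_i|q_i|\le K(1+\max_i|\hat\eta_i|)\tau_n\lesssim\log n$. Now (11) and $v_j\ge c$ give (8).

Finally, suppose $k\ll\sqrt n/\log p$. On $\mathcal E$ we have $\sqrt nB_n/v_j^{1/2}\to0$ and $\hat v_j/v_j\to1$ uniformly, and $P(\mathcal E)\to1$. Averaging (8) over $\mathcal E$ and applying Slutsky's lemma completes the proof. ∎

#### S1.2. Proof of Theorem 2

All sums in this proof run over $\mathcal D_2$. Define the even function

$$a(t)=\min\Big\{1,\inf_{|x|\le|t|+1}\rho''(x)\Big\}.$$

By (F3), it satisfies the hypothesis of Lemma 2. For all $t,d\in\mathbb R$ and $0<r\le1$,

$$\{\rho'(t+d)-\rho'(t)\}\,d\ \ge\ a(t)|d|\min(|d|,1)\ \ge\ r\,a(t)|d|-r^2. \tag{13}$$

The first inequality is the mean value theorem if $|d|\le1$, and it extends to $|d|>1$ because $\rho'$ is increasing. For the second, the right side is nonpositive if $|d|\le r$, and otherwise $\min(|d|,1)\ge r$.

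The score $\nabla\ell(\beta)=-n^{-1}\sum_iw(\eta_i)\epsilon_iX_i$ is an average of centered vectors. Their coordinates are bounded by $K(1+|\eta_i|)|X_{il}|$, so they have bounded $\psi_1$ norm. Apply (10) to the score, and Lemmas 2 and 3 to $U_i=a(\eta_i)X_i$. For $C_0$ large, with probability at least $1-2p^{-3}$,

$$\|\nabla\ell(\beta)\|_\infty\le\frac\lambda4,\qquad \frac1n\sum_ia(\eta_i)|X_i^\top v|\ge\kappa\|v\|_2-\frac\lambda4\|v\|_1\quad\text{for all }v. \tag{14}$$

A minimizer in (2) exists because $\ell$ is continuous and nonnegative. Let $S$ be the support of $\beta$. The optimality condition gives

$$\nabla\ell(\hat\beta)^\top\delta\le\lambda(\|\beta\|_1-\|\hat\beta\|_1)\le\lambda(2\|\delta_S\|_1-\|\delta\|_1)\le2\lambda\sqrt k\|\delta\|_2-\lambda\|\delta\|_1. \tag{15}$$

Average (13) over $i$ with $t=s_i\eta_i$ and $d=s_iX_i^\top\delta$. Together with (14), (15), and $r\le1$, this gives

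$$r\kappa\|\delta\|_2-\frac\lambda4\|\delta\|_1-r^2\ \le\ \{\nabla\ell(\hat\beta)-\nabla\ell(\beta)\}^\top\delta\ \le\ 2\lambda\sqrt k\|\delta\|_2-\frac{3\lambda}4\|\delta\|_1 .$$

Choose $r=3\lambda\sqrt k/\kappa$, which is at most one for large $n$. Rearranging and dividing by $\lambda$,

$$\sqrt k\|\delta\|_2+\tfrac12\|\delta\|_1\le9k\lambda/\kappa^2 .$$

This is (9). ∎

### S2. Proofs of the Technical Lemmas

#### S2.1. Proof of Lemma 1

The function $\rho'=-f'/f$ is nonpositive and strictly increasing. So $f'>0$ everywhere, and $g$ is positive and continuous. Put $\mu=f'(0)$. The convex function $\rho$ lies above its tangent at zero, so $\rho(-|t|)\ge2\mu|t|$. Hence

$$\sigma(t)\le f(-|t|)^{1/2}\le e^{-\mu|t|}.$$

By (F2), $g=w^2\sigma^2$ is therefore bounded.

For $t\le0$, (F1) gives $f''(t)\ge0$, while $\rho''\ge0$ gives $f''(t)\le f'(t)^2/f(t)\le g(t)$. By symmetry, $|f''|\le w^2\sigma^2$ on $\mathbb R$. Differentiating $\sigma^2=f(1-f)$ gives $|\sigma'|\le w\sigma$.

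Let $d_0=\min\{1,\mu/(2K)\}$ and $|t-z|\le d_0$. Between $t$ and $z$ we have $|(\log\sigma)'|\le w\le K(2+|t|)$, so $\sigma(t)/\sigma(z)\le e^{\mu+\mu|t|/2}$. Consequently

$$\frac{|f''(t)|}{\sigma(z)}\le K^2(2+|t|)^2e^{\mu-\mu|t|/2},\qquad w(z)|\sigma'(t)|\le K^2(2+|t|)^2e^{-\mu|t|}.$$

Both right sides are bounded in $t$. ∎

#### S2.2. Proof of Lemma 2

Take $\|v\|_2=1$, and put $Y=X^\top v$, $Z=X^\top b$, and $G=\{Y^2+Z^2\le T^2\}$. By (D), for a large constant $T$,

$$\mathbb E(Y^2\mathbf 1_{G^c})\le T^{-2}\,\mathbb E\{Y^2(Y^2+Z^2)\}\le\frac1{2M}.$$

Since $\mathbb EY^2\ge1/M$, we get $\mathbb E(|Y|\mathbf 1_G)\ge\mathbb E(Y^2\mathbf 1_G)/T\ge1/(2MT)$. The lemma follows with $\kappa=\inf_{|t|\le T}a(t)/(2MT)$. ∎

#### S2.3. Proof of Lemma 3

All suprema are over $\|v\|_1\le1$. By homogeneity, it suffices to bound

$$D=\sup_v\sum_{i=1}^n\big(\mathbb E|U^\top v|-|U_i^\top v|\big).$$

Let $U_i'$ be an independent copy of the sample, and let $\xi_i$ be independent uniform signs. For $t>0$, Jensen's inequality, symmetry, and the Cauchy–Schwarz inequality give

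$$\mathbb Ee^{tD}\le\mathbb E\exp\Big\{t\sup_v\sum_i\xi_i\big(|U_i'^\top v|-|U_i^\top v|\big)\Big\}\le\mathbb E\exp\Big\{2t\sup_v\sum_i\xi_i|U_i^\top v|\Big\}.$$

For any bounded functions $A$ and $B$ of $v$,

$$\sup(A+|B|)=\max_\pm\,\sup(A\pm B),\qquad \sup(A-|B|)\le\min_\pm\,\sup(A\pm B).$$

Thus, conditionally on everything except $\xi_i$, replacing $\xi_i|U_i^\top v|$ by $\xi_iU_i^\top v$ cannot decrease the last expectation. Doing this for each $i$ in turn gives

$$\mathbb Ee^{tD}\le\mathbb E\exp\Big\{2t\Big\|\sum_i\xi_iU_i\Big\|_\infty\Big\}\le2p\,e^{Cnt^2},$$

because the coordinates of $\xi_iU_i$ are centered and sub-Gaussian. With $t=\sqrt{\log p/n}$, Markov's inequality gives $P(D>C'\sqrt{n\log p})\le2p^{1+C-C'}$. This is at most $p^{-3}$ for $C'=C+5$. ∎

This completes the proof of Theorem 1 and of everything it uses.

### S3. Proofs of the Results on Expected Length

#### S3.1. Proof of Corollary 1

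Take $C_3$ at least as large as the constants in (6) and (7). On $\mathcal E$, the interval can miss $\beta_j$ only if $\sqrt n|A_n|>z_{\alpha/2}\hat v_j^{1/2}$. By (6) and (8), this has conditional probability $\alpha+o(1)$, uniformly. Since $P(\mathcal E)\to1$, the claim follows. ∎

#### S3.2. Proof of Theorem 3

Take $j=1$, and let $P_0$ be the law of the data at $(0,I)$. Suppose that $Q$ is a mixture of laws from $\Theta(k)$, all with $\beta_1=b$, and that $\chi^2(Q,P_0)\le(1-2\alpha)^2$. The total variation distance is then at most $(1-2\alpha)/2$. So under $P_0$, a valid CI contains both $0$ and $b$ with probability at least $(1-2\alpha)/2$, and its expected length is at least $|b|(1-2\alpha)/2$. We construct such a $Q$ for each term of the bound.

By (F1), $F=2f-1$ is odd and Lipschitz with constant $L=2f'(0)$. Given $X$, the sign $s=2y-1$ has probability mass $\{1+sF(X^\top\beta)\}/2$. Let $\varepsilon>0$ be a small constant.

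*The term $n^{-1/2}$.* Let $Q$ be the law at $(be_1,I)$ with $b=\varepsilon/\sqrt n$. Then $1+\chi^2(Q,P_0)\le(1+L^2b^2)^{2n}\le e^{2L^2\varepsilon^2}$, which suffices for small $\varepsilon$.

*The term $k\log p/n$.* Put $m=k-1$ and $t=\sqrt{\varepsilon\log p/n}$. Among the last $p-1$ coordinates, fix $m$ disjoint blocks of size $N=\lfloor(p-1)/m\rfloor$. Choose one coordinate from each block, uniformly and independently. Let $\gamma\in\mathbb R^{p-1}$ equal $t$ on the chosen coordinates and zero elsewhere. Given $\gamma$, set

$$X=(x,z),\qquad z=W+\gamma x,\qquad (x,W)\sim N(0,I_p),\qquad \beta=(-\|\gamma\|_2^2,\gamma).$$

The eigenvalues of $\Sigma$ lie between $(1-\|\gamma\|_2)^2$ and $(1+\|\gamma\|_2)^2$, and $\|\gamma\|_2^2=mt^2\le C\varepsilon$. For small $\varepsilon$, these parameters lie in $\Theta(k)$ and $mt^2\le1/4$. They share the value $\beta_1=-mt^2$, and $mt^2\asymp k\log p/n$. Let $Q$ be their mixture.

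The likelihood ratio of one observation with respect to $(0,I)$ is

$$\Lambda_\gamma=\exp\big(x\gamma^\top z-x^2\|\gamma\|_2^2/2\big)\big\{1+sF\big(\gamma^\top(z-\gamma x)\big)\big\}.$$

For two draws $\gamma,\gamma'$, put $h=\gamma^\top\gamma'\in[0,1/4]$. Averaging over $s$ removes the cross terms of $\Lambda_\gamma\Lambda_{\gamma'}$. Completing the square with $z=Z+(\gamma+\gamma')x$ leaves a standard normal density in $Z$ and the factor $e^{hx^2}\phi(x)$. Therefore

$$\mathbb E_0\Lambda_\gamma\Lambda_{\gamma'}=(1-2h)^{-1/2}\big\{1+\mathbb E\,F(\gamma^\top Z+hY)F(\gamma'^\top Z+hY)\big\},$$

where $Z\sim N(0,I_{p-1})$ and $Y\sim N(0,(1-2h)^{-1})$ are independent.

The two arguments of $F$ can be written as $T+V$ and $T+V'$. Here $T=hY+t\sum_lZ_l$, the sum running over the common support of $\gamma$ and $\gamma'$, and $V,V'$ are iid centered Gaussian variables independent of $T$. The function $\bar F(u)=\mathbb EF(u+V)$ is odd and $L$-Lipschitz. Conditioning on $T$ gives

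$$\mathbb E\,F(T+V)F(T+V')=\mathbb E\bar F(T)^2\le L^2\Big(h+\frac{h^2}{1-2h}\Big)\le2L^2h .$$

Since $(1-2h)^{-1/2}\le e^{2h}$, we obtain $\mathbb E_0\Lambda_\gamma\Lambda_{\gamma'}\le e^{C_4h}$ with $C_4=2+2L^2$. For independent draws, $h=t^2J$ with $J\sim\mathrm{Binomial}(m,1/N)$. Hence

$$1+\chi^2(Q,P_0)\le\mathbb E\,p^{2C_4\varepsilon J}\le\exp\big(mp^{2C_4\varepsilon}/N\big).$$

Since $m/N\lesssim p^{2\nu-1}$, the right side tends to one when $2C_4\varepsilon<1-2\nu$. The two constructions together prove the theorem. ∎
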